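# The statistical price of non-intrusive model combination under an entropy bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-intrusive method learns an evolution function as a sum of two models, and reaches each model class only through its own solver. We determine the accuracy that this restriction costs when the data are noisy and the classes need not be convex. We consider $n$ independent snapshots with Gaussian noise. The target is the sum of two bounded scalar models, from classes of uniform metric entropy at most $d\varepsilon^{-p}$ with $0<p<2$. We find the minimax risk, up to constants depending only on $p$, for every budget of $T\ge n^2$ solver calls and every guaranteed angle between the classes. For fixed $d$, joint training has risk $n^{-2/(2+p)}$, and alternating fitting matches it at any fixed angle above $60^\circ$. At $60^\circ$ or below, polynomially many calls give only $n^{-1/2}$ in the worst case, up to logarithms, and the joint rate needs $\exp(\Omega(n^{p/(2+p)}))$ calls. This lower bound uses no complexity assumption. It allows arbitrary solvers, provided that each sees only its own class and replies with one model and at most $T$ bits. The matching algorithm uses only exact least-squares fits to modified labels. If one class is convex and only such fits are allowed, the critical angle is $45^\circ$.

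## 1. Introduction

Hybrid models of dynamical systems often add a component from one class $\mathcal G$ to a component from another class $\mathcal H$. Each class comes with its own training code, and writing a joint solver can be costly. Wu, Chamoin and Li [1] asked how to fit the sum *non-intrusively*, using only the two existing solvers. They showed that alternating residual fits, a form of backfitting [2], converge to the joint optimum when both classes are closed subspaces, at a rate set by the angle between them. Their experiments also use neural networks, which that theorem does not cover, and their analysis treats the empirical and population risks as equal. It therefore leaves open whether nonlinear models that are trained separately can predict as well as jointly trained ones.

The closest earlier results concern optimization. For nonconvex sets, alternating projections converge locally under transversality and regularity conditions [3]. Hegde and Baraniuk [4] proved global convergence of a related iteration when the cosine of the angle between the secants of the two sets is below $1/11$. In multi-group learning, Okoroafor [5] showed that building a joint solver from two separate ones can be NP-hard. As he notes, this does not rule out learning, since a method may predict well without solving the joint problem. Indeed, Collina et al. [6] give efficient protocols by which two parties with separate classes compete with a joint benchmark. Tradeoffs between statistical and computational resources are known for online learning with an optimization oracle [7] and for samples split among machines [8]. In our problem all the data are shared, and it is the hypothesis space that is split.

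We show that non-intrusiveness can change the exponent of the learning rate, and we determine the whole tradeoff. Suppose that the target is a sum of two bounded models from classes of entropy $d\varepsilon^{-p}$, $0<p<2$, observed at $n\ge d$ independent states with Gaussian noise. Let $c$ bound the cosine of the angle between the classes. For $T\ge n^2$ calls, the best worst-case mean square error of a non-intrusive method is of order

$$
\Big(\frac dn\Big)^{\frac2{2+p}}+\min\left\{\sqrt{\frac dn},\ \ \sqrt{\frac dn}\Big(\frac d{\log T}\Big)^{\frac1p-\frac12},\ \ \Big(\frac dn\Big)^{\frac2{2+p}}(1-2c)_+^{-\frac{2-p}{2+p}}\right\}.
\tag{1}
$$

The last entry is infinite for $c\ge1/2$. The first term is the risk of joint training, and the second is the price of keeping the solvers separate. No logarithmic factors are hidden. To our knowledge, neither (1) nor the existence of a statistical gap for this problem was known.

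The lower bound covers adaptive, randomized methods with arbitrary output. As in [9], we handle all kinds of queries at once by passing to communication complexity. The hard instance hides one correlated pair among many random functions, as in Valiant's light bulb problem [10]. The main step shows that any accurate predictor, even one outside $\mathcal G+\mathcal H$, would solve set disjointness [11, 12]. The upper bound first locates the two components roughly, and then averages models near them. The averaging uses the Frank–Wolfe method [13] with a penalty adapted from $Q$-aggregation [14]. The exponent $1/2$ is familiar from convex aggregation [15].

Section 2 formulates the problem. Section 3 presents the algorithm and the theorems. Section 4 discusses their consequences and limitations, and Section 5 concludes. The proofs are in Appendix A.

## 2. Problem formulation

### 2.1. Learning dynamics from noisy snapshots

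Let $X$ be a state space with a probability measure $\rho$, and let $F:X\to\mathbb R$ be one coordinate of an evolution function. The data $D$ consist of $n$ pairs $(x_i,y_i)$ with

$$
y_i=F(x_i)+\xi_i,\qquad x_i\sim\rho,\quad \xi_i\sim N(0,1),
$$

where all the $x_i$ and $\xi_i$ are independent. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$. The *risk* of an estimate $\hat F$ is $\mathbb E\|\hat F-F\|^2$.

For $u,v\in\mathbb R^n$, put $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. In these expressions a function stands for its values at $x_1,\dots,x_n$. As in [1], fitting a class to labels $q\in\mathbb R^n$ is represented by a projection:

$$
P_{\mathcal G}(q)\in\operatorname*{argmin}_{g\in\mathcal G}\|q-g\|_n .
$$

### 2.2. An example: components that nearly cancel

Let $g^*$ be a random pattern of values $\pm R$ on a large finite state space. Let $h^*$ equal $-g^*$, except on a fraction $\gamma$ of the states, where it equals $g^*$. Then $F=g^*+h^*$ has squared norm $4\gamma R^2$. Place each component in a class with $e^L$ unrelated patterns.

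A joint solver finds the right pair easily, because every other pair has a large sum. A solver that sees only $\mathcal G$ has much less evidence. The correlation of $g^*$ with the labels is about $2\gamma R^2$, while unrelated patterns reach a correlation of order $R\sqrt{L/n}$ by chance. This suggests that a signal of squared norm $R\sqrt{L/n}$ can stay hidden. Lemma 7 proves that it does, even after exponentially many exchanges between the solvers.

### 2.3. General problem formulation of non-intrusive learning

**Definition 1 (Non-intrusive method).** A *$T$-call method* consists of a driver and one solver for each class.

1. A solver is any rule that takes its own class and a query, and returns one member of that class together with $T$ bits. The query may be any object.
2. The driver knows $X$, $\rho$, the data and the parameters $p,d,c$ introduced below, but not the classes. It makes at most $T$ adaptive, possibly random queries, and outputs any function $\hat F$.

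A *projection method* receives only the replies $P_{\mathcal G}(q)$ and $P_{\mathcal H}(q)$ to label vectors $q$. It has no control over ties, so its risk is the worst over tie-breaking rules. All rules are assumed measurable.

Projection methods have the access considered in [1]. General methods may also change the inputs, weights, loss or regularization, and may request gradients or other information to finite precision. Computation is free. Our upper bounds are attained by projection methods, and our main lower bound holds for general methods.

## 3. Methodology

### 3.1. Non-optimality of alternating fitting

The iteration of [1] starts from $h_0=P_{\mathcal H}(y)$ and repeats the sweep

$$
g_t=P_{\mathcal G}(y-h_{t-1}),\qquad h_t=P_{\mathcal H}(y-g_t).
\tag{2}
$$

It can stall even without noise. Take orthonormal $e_0,e_1,e_2$, and let $\mathcal G=\{e_0,0.9e_1\}$, $\mathcal H=\{-e_0,0.9e_2\}$ and $F=0$. The pair $(0.9e_1,0.9e_2)$ is a fixed point of (2), although $F\in\mathcal G+\mathcal H$.

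Passing to convex hulls removes such fixed points, but the hulls also fit more noise. We therefore average only over models that are close to a pair of *anchors*, and use the remaining calls to find good anchors.

### 3.2. The anchored model combination algorithm

The method is tuned by an entropy exponent $p\in(0,2)$, an entropy constant $d\ge1$ and a cosine $c\in[0,1]$, all defined in Section 3.3. Put

$$
\phi(s)=\sqrt{\frac dn}\,s^{1-p/2},\qquad
r_*=\Big(\frac dn\Big)^{\frac1{2+p}},\qquad
r_T=\Big(\frac d{\log T}\Big)^{\frac1p},\qquad
r_c=r_*(1-2c)_+^{-\frac2{2+p}},
$$

with $r_c=\infty$ for $c\ge1/2$, and

$$
r=\max\{r_*,\ \min\{1,r_T,r_c\}\}.
\tag{3}
$$

Then $\phi(r_*)=r_*^2$, and $\phi(r)$ is within a factor of two of (1). The radius $r$ is the accuracy to which the method locates the two components, and $\phi(r)$ is the amount of noise that a class can fit within this radius.

**Algorithm 1 (Anchored averaging).** The inputs are anchors $(a,b)$ and a weight $\lambda>0$. Set $f_0=0$ and $S_0=0$. For $t=1,\dots,n$, let $\alpha_t=2/(t+1)$ and compute

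$$
\begin{aligned}
g_t&=P_{\mathcal G}\big(a+(y-f_{t-1})/\lambda\big),\qquad h_t=P_{\mathcal H}\big(b+(y-f_{t-1})/\lambda\big),\\
f_t&=(1-\alpha_t)f_{t-1}+\alpha_t(g_t+h_t),\\
S_t&=(1-\alpha_t)S_{t-1}+\alpha_t\big(\|g_t-a\|_n^2+\|h_t-b\|_n^2\big).
\end{aligned}
$$

Return $f_n$ and its score $Q=\|y-f_n\|_n^2+\lambda S_n$.

**Algorithm 2 (Anchored model combination).**

1. Start a list of anchors with $(0,0)$ and the pair produced by $n$ sweeps of (2).
2. Repeat the following $\lceil T^{1/4}\rceil$ times. Set $a_0=b_0=0$. For $j=1,\dots,\lceil\log_2n\rceil$, add to the list the pair
$$
a_j=P_{\mathcal G}(a_{j-1}+\tau_j\zeta_j),\qquad b_j=P_{\mathcal H}(b_{j-1}+\tau_j\zeta'_j).
$$
Here $\zeta_j,\zeta'_j$ are fresh $N(0,I_n)$ vectors and $\tau_j=\kappa_0\,4^{-j}/\phi(2^{-j})$. The constant $\kappa_0$ is fixed in Lemma 4.
3. Run Algorithm 1 from every pair on the list, with $\lambda=\phi(r)/r^2$. Output the function with the smallest score.

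Step 2 explores each class by refitting to noisy copies of the previous fit, with decreasing noise. Perturbing the input of an optimization oracle is an idea from online learning [16].

The total number of calls is $O(nT^{1/4}\log n)$. If $T\ge n^2$, this is at most $T$ once $n$ exceeds an absolute constant. For smaller $n$, the algorithm outputs $0$.

### 3.3. Risk analysis

**Assumption 1.**

1. $\mathcal G$ and $\mathcal H$ are sets of measurable functions $X\to[-1,1]$, closed in the supremum norm.
2. For every $\varepsilon>0$, each class is covered by at most $\exp(d\varepsilon^{-p})$ closed supremum-norm balls of radius $\varepsilon$ centred in the class. Here $d\ge1$ and $0<p<2$.
3. $F=g^*+h^*$ for some $g^*\in\mathcal G$ and $h^*\in\mathcal H$.

For example, any subset of a Hölder ball of smoothness $\beta>K/2$ on $[0,1]^K$ satisfies (2) with $p=K/\beta$ and a suitable $d$.

**Definition 2 (Minimum angle between classes).** Let $c(\mathcal G,\mathcal H)$ be the least $c\ge0$ such that

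$$
|\langle g-g',h-h'\rangle|\le c\,\|g-g'\|\,\|h-h'\|\qquad\text{for all }g,g'\in\mathcal G,\ h,h'\in\mathcal H .
$$

The minimum angle is $\arccos c(\mathcal G,\mathcal H)$.

This is the incoherence of [4]. For subspaces it is the quantity $c_0$ of [1]. An instance $(X,\rho,\mathcal G,\mathcal H,F)$ is *admissible* if it satisfies Assumption 1 and $c(\mathcal G,\mathcal H)\le c$. The choice $c=1$ imposes no angle condition.

In all the theorems, $n\ge\max\{d,2\}$ and $T\ge n^2$. Unless stated otherwise, $C$ and $\kappa$ denote positive constants that depend only on $p$ and may change from line to line.

**Theorem 1 (Upper bound).** *On every admissible instance, the following hold.*

1. *Algorithm 2 is a $T$-call projection method with risk at most $C\phi(r)$.*
2. *If $c<1/2$ and $t\ge2(1-2c)^{-1}\log n$, the iterate $g_t+h_t$ of (2) has risk at most $Cr_c^2$.*

For comparison, joint least squares over $\mathcal G+\mathcal H$ has the classical risk bound $Cr_*^2$ [17]. For fixed $c<1/2$, the algorithm of [1] therefore matches joint training after $O(\log n)$ calls, without any convexity. The proof is in Appendix A.1.

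Our main result is that the first bound cannot be improved, even with rewritten solvers.

**Theorem 2 (Lower bound).** *For every $c\in[0,1]$ and every $T$-call method, there is an admissible instance on which the risk is at least $\kappa\phi(r)$. Hence the minimax risk over admissible instances is of order (1), both for projection methods and for general methods.*

The proof is in Appendix A.2.

### 3.4. Combination with a convex model

The experiments of [1] pair linear regression with a nonlinear model. Convexity of one class moves the critical angle, but for projection methods the gap remains.

**Theorem 3 (One convex class).** *Consider admissible instances in which $\mathcal G$ is convex. The following hold with constants that depend only on $p$ and $c$.*

1. *If $c<1/\sqrt2$, then $O(\log n)$ sweeps of (2) give risk $O(r_*^2)$, which is minimax optimal.*
2. *If $c>1/\sqrt2$, the minimax risk of $T$-call projection methods is of order $\phi(r)$, as it is without convexity. The lower bound holds when $\mathcal G$ is a known linear model with box constraints on its coefficients.*

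The proof is in Appendix A.3.

## 4. Discussion

For fixed $d$, $p$ and $c$, Theorems 1 and 2 give the following minimax risks over admissible instances.

| Method | Guaranteed angle | Order of the risk |
|---|---|---|
| Joint training | any | $n^{-2/(2+p)}$ |
| $O(\log n)$ calls | above $60^\circ$ | $n^{-2/(2+p)}$ |
| $n^k$ calls, fixed $k\ge2$ | at most $60^\circ$ | $n^{-1/2}(\log n)^{1/2-1/p}$ |
| $\exp(n^\alpha)$ calls, $0<\alpha\le\frac p{2+p}$ | at most $60^\circ$ | $n^{-1/2-\alpha(1/p-1/2)}$ |

To reach risk $\varepsilon$, joint training needs about $\varepsilon^{-1-p/2}$ snapshots. The methods in the third row need $\varepsilon^{-2}$, up to logarithms. For small $p$, non-intrusiveness thus almost squares the amount of data required.

Since the two kinds of method have the same minimax risk, giving each solver a richer interface does not help in the worst case. Increasing the angle does help. In [1], the classes are tuned to increase the angle in order to save iterations. For nonconvex classes, the same design choice can save data.

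The results have several limitations. The lower bounds concern the worst case over classes that the driver does not know. They do not say that every pair with a small angle is hard, or that a particular architecture is. The upper bounds assume exact least squares, a correctly specified sum and independent snapshots. Theorem 3 does not cover $c=1/\sqrt2$, and its lower bound does not cover solvers that accept weights or new inputs. We report no numerical experiments.

## 5. Conclusion

Under Assumption 1 and for $T\ge n^2$, the minimax risk of non-intrusive model combination is given by (1). At any fixed guaranteed angle above $60^\circ$, separate training attains the rate of joint training. At $60^\circ$ or below, matching that rate takes a number of calls exponential in a power of $n$. Natural next questions concern data from a single trajectory, misspecified classes, and weighted solvers when one class is linear.

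## Appendix A. Proof

### A.1. Proof of Theorem 1

Let $\mathcal W=\mathcal G+\mathcal H-F$. Its members are bounded by $4$, and it contains $\mathcal G-g^*$ and $\mathcal H-h^*$. Put $\psi(s)=\phi(\max\{s,r_*\})$. We use $1/n\le r_*^2\le1$ and

$$
\frac{\phi(s)}{s^2}=\Big(\frac{r_*}s\Big)^{1+p/2},\qquad
\psi(s)\le\phi(s')\max\{1,s/s'\}\quad\text{for }s'\ge r_* .
\tag{A.1}
$$

In particular, $\psi(s)\le r_*^2+r_*s$. The first lemma is a standard chaining estimate; see [17, 18] for the method.

**Lemma 1.** *There is a random variable $Z\ge1$ with $\mathbb EZ^2\le C$ such that, for all $u,v\in\mathcal W$,*

$$
|\langle\xi,u\rangle_n|\le Z\psi(\|u\|),\qquad
|\langle u,v\rangle_n-\langle u,v\rangle|\le Z\psi(\max\{\|u\|,\|v\|\}).
$$

*Proof.* Let $\varepsilon_j=2^{2-j}$ for $j\ge0$. Assumption 1 gives maps $u\mapsto u_j$ of $\mathcal W$ into itself that take at most $\exp(2d2^{jp})$ values and satisfy $\|u-u_j\|_\infty\le\varepsilon_j$. Let $Y(u,v)$ stand for either $\xi_1u(x_1)$ or $u(x_1)v(x_1)$. Let $\Delta(u,v)$ be the corresponding sample mean minus its expectation. Fix $z\ge1$ and put $\ell_j=(z+10)d2^{jp}$.

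For $j\ge1$, the variable $Y(u_j,v_j)-Y(u_{j-1},v_{j-1})$ is sub-Gaussian with parameter $C\varepsilon_j$ after centring. Except with probability $2e^{-\ell_j}$,

$$
|\Delta(u_j,v_j)-\Delta(u_{j-1},v_{j-1})|\le C\varepsilon_j\sqrt{\ell_j/n}\le Cz\phi(\varepsilon_j).
$$

If $\varepsilon_j\ge\max\{\|u\|,r_*\}$, then $\mathbb E|Y(u_j,v_j)|^k\le k!\,C^k\varepsilon_j^2$ for all $k\ge2$. Bernstein's inequality gives, with the same exceptional probability,

$$
|\Delta(u_j,v_j)|\le C\big(\varepsilon_j\sqrt{\ell_j/n}+\ell_j/n\big)\le Cz\phi(\varepsilon_j).
$$

Level $j$ involves at most $4\exp(8d2^{jp})$ distinct inequalities. Hence all of them hold, at all levels, except with probability $Ce^{-z}$.

Given $u,v$, let $s=\max\{\|u\|,\|v\|,r_*\}$ and choose $j$ with $\varepsilon_j/2<s\le\varepsilon_j$. Since $p<2$, summing from level $j$ gives $|\Delta(u,v)|\le Cz\phi(s)$. For the first claim, take $v=u$. The least valid $Z\ge1$ thus satisfies $\mathbb P(Z>Cz)\le Ce^{-z}$. ∎

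Write $S^*(a,b)=\|g^*-a\|_n^2+\|h^*-b\|_n^2$.

**Lemma 2.** *Run Algorithm 1 with $\lambda=\phi(r)/r^2$ and any anchors, which may depend on the data.*

1. *The score satisfies $Q\le\|\xi\|_n^2+\lambda S^*(a,b)+64/n$.*
2. *If $Q\le\|\xi\|_n^2+\Gamma$, then $\|f_n-F\|^2\le3\Gamma+30Z^2\phi(r)$.*

*Proof.* (1) Let $e=y-f_{t-1}$. The function $g_t$ minimizes $\lambda\|g-a\|_n^2-2\langle e,g\rangle_n$ over $\mathcal G$, and $h_t$ has the analogous property. Comparison with $(g^*,h^*)$ gives

$$
\begin{aligned}
\lambda\big(\|g_t-a\|_n^2+\|h_t-b\|_n^2\big)-2\langle e,g_t+h_t-f_{t-1}\rangle_n
&\le\lambda S^*-2\langle e,F-f_{t-1}\rangle_n\\
&\le\lambda S^*+\|\xi\|_n^2-\|e\|_n^2 .
\end{aligned}
$$

Put $E_t=\|y-f_t\|_n^2+\lambda S_t-\|\xi\|_n^2-\lambda S^*$. Expanding the square and using $\|g_t+h_t-f_{t-1}\|_n\le4$, we obtain $E_t\le(1-\alpha_t)E_{t-1}+16\alpha_t^2$. Thus $t(t+1)E_t\le(t-1)tE_{t-1}+64$, and $E_n\le64/n$.

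(2) Since $\alpha_1=1$, both $f_n$ and $S_n$ are averages over $t$ with the same probability weights $\omega_t$. Put

$$
u_t=g_t+h_t-F,\qquad w=f_n-F,\qquad A^2=\sum_t\omega_t\|u_t\|^2,\qquad\Psi=\sum_t\omega_t\psi(\|u_t\|).
$$

A variance is at most the second moment about $a+b$, so $\sum_t\omega_t\|u_t\|_n^2\le\|w\|_n^2+2S_n$. The hypothesis and Lemma 1 now give

$$
\|w\|_n^2+\lambda S_n\le\Gamma+2Z\Psi,\qquad
\|w\|^2\le\|w\|_n^2+2Z\Psi,\qquad
A^2\le\|w\|_n^2+2S_n+Z\Psi .
$$

As $\lambda\le1$, these imply $\|w\|^2+\lambda A^2\le3\Gamma+9Z\Psi$. By (A.1), $\Psi\le\phi(r)(1+A/r)$. Therefore

$$
\|w\|^2\le3\Gamma+\phi(r)\big(9Z+9ZA/r-A^2/r^2\big)\le3\Gamma+30Z^2\phi(r).\qquad∎
$$

**Lemma 3.** *Let $\delta=1-2c>0$. After $t\ge1$ sweeps of (2), both $\|g_t-g^*\|^2$ and $\|h_t-h^*\|^2$ are at most $100Z^2r_c^2+4e^{-\delta t/2}$.*

*Proof.* Consider one fit. Let $v$ be the error of the component held fixed, let $u$ be the error of the new fit, and put $s=\max\{\|u\|,\|v\|\}$. Comparison with the true component gives $\|u\|_n^2\le2\langle\xi-v,u\rangle_n$. By Lemma 1,

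$$
\|u\|^2\le2c\|u\|\|v\|+5Z\psi(s).
\tag{A.2}
$$

We have $\phi(r_c)=\delta r_c^2$. If $s\ge10Zr_c$, then (A.1) gives $5Z\psi(s)\le\delta s^2/2$. Hence $\|u\|^2\le(1-\delta/2)s^2$, which forces $s=\|v\|$. In all cases,

$$
\|u\|^2\le\max\{100Z^2r_c^2,\ (1-\delta/2)\|v\|^2\}.
$$

Iterate this bound, starting from $\|h_0-h^*\|\le2$. ∎

**Lemma 4.** *There are $\kappa_0,C_1>0$, depending only on $p$, with the following property. Given the data, one repetition of Step 2 of Algorithm 2 has $S^*(a_j,b_j)\le2\cdot4^{-j}$ with probability at least $\exp(-C_1d2^{jp})$.*

*Proof.* Fix a level $i\ge1$, and write $s=2^{-i}$ and $\tau=\tau_i$. Let $B$ be the set of $z\in\mathbb R^n$ such that $2\tau\langle z,u\rangle_n<\|u\|_n^2$ for all $u\in\mathcal G-g^*$ with $\|u\|_n>s$. If $z\in B$, comparison with $g^*$ shows that $\|P_{\mathcal G}(g^*+\tau z)-g^*\|_n\le s$.

For $\zeta\sim N(0,I_n)$ and any $s'>0$, Dudley's entropy bound [18] gives

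$$
\mathbb E\sup\{\langle\zeta,u\rangle_n:\ u\in\mathcal G-g^*,\ \|u\|_n\le s'\}\le\frac C{\sqrt n}\int_0^{s'}\sqrt{d\varepsilon^{-p}}\,\mathrm d\varepsilon\le C\phi(s').
$$

Apply Markov's inequality on each shell $2^ls<\|u\|_n\le2^{l+1}s$. This yields

$$
\mathbb P(\zeta\notin B)\le\sum_{l\ge0}\frac{C\tau\phi(2^{l+1}s)}{4^ls^2}\le C\kappa_0 .
$$

Choose $\kappa_0$ so that this is at most $1/2$.

Suppose that $\|a_{i-1}-g^*\|_n\le2s$, as is true for $i=1$. The next labels are $g^*+\tau(\zeta+\theta)$, where $\theta=(a_{i-1}-g^*)/\tau$ has squared Euclidean length $|\theta|^2\le4ds^{-p}/\kappa_0^2$. The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives

$$
\mathbb P(\zeta+\theta\in B)\ge\mathbb P(\zeta\in B)^2e^{-|\theta|^2}\ge\tfrac14\exp(-4d2^{ip}/\kappa_0^2).
$$

The same holds for $\mathcal H$. Multiply these conditional probabilities over $i\le j$ and both classes. Since $p>0$, the exponents form a geometric sum. ∎

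**Proof of Theorem 1.** Part (2) follows from Lemma 3 and $1/n\le r_c^2$.

In part (1), the output $0$ has risk at most $4\le4nr_*^2$, which suffices for bounded $n$. Otherwise, let $S_{\min}$ be the least value of $S^*$ on the list. Apply Lemma 2(1) to the anchors that attain it, and Lemma 2(2) to the run with the smallest score. This gives

$$
\|\hat F-F\|^2\le\phi(r)\big(30Z^2+3S_{\min}/r^2\big)+192/n .
$$

It remains to show that $\mathbb ES_{\min}\le Cr^2$. We have three bounds.

First, the anchors $(0,0)$ give $S_{\min}\le2$.

Second, suppose that $r_c\le1$. Then $1-2c\ge n^{-1/2}$, so after $n$ sweeps the exponential term in Lemma 3 is at most $C/n$. Lemma 1 gives $\|u\|_n^2\le2\|u\|^2+2Z^2r_*^2$ for $u\in\mathcal W$. Hence $\mathbb ES_{\min}\le Cr_c^2$.

Third, let $j$ be the largest level in Step 2 with $C_1d2^{jp}\le\frac18\log T$. If there is none, then $r_T\ge\kappa$ and the first bound applies. Otherwise $2^{-j}\le C\max\{r_T,1/n\}$. By Lemma 4, all repetitions fail at level $j$ with probability at most $\exp(-T^{1/8})\le C/n$. In both cases $\mathbb ES_{\min}\le C(r_T^2+r_*^2)$.

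The smallest of the three bounds is at most $Cr^2$. ∎

### A.2. Proof of Theorem 2

A class of at most $\exp(d(2R)^{-p})$ functions bounded by $R\le1$ satisfies parts (1) and (2) of Assumption 1. Indeed, one ball covers it when $\varepsilon\ge2R$, and its points cover it when $\varepsilon<2R$. We first record the classical lower bound.

**Lemma 5.** *There are fixed classes, with $\mathcal G=\{0\}$, such that every estimator has risk at least $\kappa r_*^2$ on some admissible instance with these classes.*

*Proof.* Let $\rho$ be uniform on $s=\lfloor nr_*^2\rfloor$ points, and note that $nr_*^2=dr_*^{-p}\ge1$. Let $\mathcal H$ consist of all $2^s$ functions with values $\pm r_*/2$. If two targets differ at one point, the Kullback–Leibler divergence between their data distributions is $nr_*^2/(2s)\le1$. Assouad's lemma [19, Theorem 2.12] then forces a constant expected fraction of wrong signs. ∎

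**Lemma 6 ([11, 12]).** *Two players hold $k$-element sets $A,B\subset\{1,\dots,4k-1\}$ with $|A\cap B|\le1$. Suppose that a protocol with shared randomness decides whether $A\cap B=\emptyset$, with error at most $1/3$ on every such input. Then it exchanges $\Omega(k)$ bits.*

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Suppose that*

$$
T\ge n\ge2,\qquad L\ge C_0\log T,\qquad 0<R\le\tfrac12,\qquad\gamma:=\frac1{10R}\sqrt{\frac Ln}\le\tfrac12 .
$$

*Let $\rho$ be uniform on a set $X$ of $m=10^5n^2$ points. For every $T$-call method, there are classes $\mathcal G,\mathcal H\subset\{\pm R\}^X$ of size at most $e^L$, with $c(\mathcal G,\mathcal H)\le(1-\gamma)/2$, and a target $F\in\mathcal G+\mathcal H$ on which the risk exceeds $\gamma R^2/8$.*

*Proof.* Suppose that some method has risk at most $\gamma R^2/8$ on all such instances. Put $M=\lfloor e^L\rfloor$, $k=\lfloor e^{L/4}\rfloor$ and $\eta=\gamma/24$. Let $U$ be the uniform law on $\{\pm R\}^X$. By increasing $C_0$, we may assume that $L$ exceeds any given absolute constant.

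*Step 1: a random instance.* Draw $g^*\sim U$. Independently at each $x$, set $h^*(x)=g^*(x)$ with probability $\gamma$, and $h^*(x)=-g^*(x)$ otherwise. Complete each class with $M-1$ independent draws from $U$, which we call decoys. Generate $D$ from $F=g^*+h^*$. Denote the resulting law by $\mathbb P$.

Let $\mathcal E$ be the event that $\langle g^*,h^*\rangle$ is within $\eta R^2$ of $(2\gamma-1)R^2$, and that every other inner product between two of the $2M$ functions is at most $\eta R^2$ in absolute value. Since $\gamma^2\ge L/(25n)$, we have $m\eta^2/2\ge3L$. Hoeffding's inequality gives

$$
\mathbb P(\mathcal E^c)\le4M^2e^{-m\eta^2/2}\le4e^{-L}.
$$

On $\mathcal E$, distinct members of a class have squared distance at least $2(1-\eta)R^2$. For $g\ne g'$ and $h\ne h'$, at most one of the four terms of $\langle g-g',h-h'\rangle$ involves the pair $(g^*,h^*)$. Hence on $\mathcal E$,

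$$
c(\mathcal G,\mathcal H)\le\frac{1-2\gamma+4\eta}{2(1-\eta)}\le\frac{1-\gamma}2,\qquad\|F\|^2\ge3\gamma R^2 .
$$

Let $\mathcal S=\mathcal E\cap\{\|\hat F-F\|\le\|F\|/2\}$. By Markov's inequality, $\mathbb P(\mathcal S)\ge\frac56\mathbb P(\mathcal E)\ge\frac34$.

*Step 2: the data say little about a single component.* Let $\Pi_D$ be the conditional law of $(g^*,h^*)$ given $D$. By symmetry, its two marginals are the same law $\pi_D$. Let $\varphi$ be the standard normal density. Given $g^*(x_i)=\pm R$, the label $y_i$ has density

$$
f_\pm(y)=(1-\gamma)\varphi(y)+\gamma\varphi(y\mp2R).
$$

The inputs are distinct except with probability $10^{-5}$. Condition on distinct inputs. Then the labels are independent with density $(f_++f_-)/2$, the law $\pi_D$ is a product measure, and

$$
1+\chi^2(\pi_D\,\|\,U)=\prod_{i=1}^n\big(1+\beta(y_i)^2\big),\qquad\beta=\frac{f_+-f_-}{f_++f_-}.
$$

Using $f_++f_-\ge2(1-\gamma)\varphi$ and $\int\varphi(y-a)\varphi(y-b)\varphi(y)^{-1}\mathrm dy=e^{ab}$, we find

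$$
\mathbb E\beta(y_i)^2=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\frac{\gamma^2\sinh(4R^2)}{1-\gamma}\le10\gamma^2R^2=\frac L{10n}.
$$

Thus the conditional mean of $\chi^2(\pi_D\,\|\,U)$ is at most $e^{L/10}$.

*Step 3: making many decoys resemble the truth.* Define a law $\mathbb P'$ like $\mathbb P$, with one change. Given $D$ and $(g^*,h^*)$, draw $k-1$ of the decoys in each class independently from $\pi_D$ instead of $U$. We compare the two laws with the decoys unordered.

Take $s$ independent draws from $U$, and replace one of them, chosen uniformly, by a draw from $\pi_D$. The result has density $s^{-1}\sum_i\frac{\mathrm d\pi_D}{\mathrm dU}(g_i)$ with respect to $U^{\otimes s}$. The replacement therefore costs at most $\frac12\sqrt{\chi^2(\pi_D\|U)/s}$ in total variation. We pass from $\mathbb P$ to $\mathbb P'$ by $2(k-1)$ such replacements, each with $s\ge M-k\ge e^L/2$. By Step 2 and Jensen's inequality, the total variation distance is at most

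$$
10^{-5}+k\sqrt{2e^{-L}e^{L/10}}\le10^{-5}+\sqrt2\,e^{-L/5}\le\tfrac1{12}.
$$

The event $\mathcal S$ depends only on $D$, $(g^*,h^*)$, the unordered decoys and the driver's randomness. Hence $\mathbb P'(\mathcal S)\ge2/3$.

*Step 4: a protocol for disjointness.* The players of Lemma 6 use shared randomness to draw $D$ from its marginal law, independent pairs $(g_j,h_j)\sim\Pi_D$ for $j\le4k-1$, and the driver's randomness. The first player forms $\mathcal G$ from $\{g_j:j\in A\}$ and $M-k$ draws from $U$. The second forms $\mathcal H$ from $\{h_j:j\in B\}$ in the same way. If $A\cap B=\{j^*\}$, the law of this construction is exactly $\mathbb P'$, with $(g^*,h^*)=(g_{j^*},h_{j^*})$.

Both players simulate the driver, so both know each query. The owner of the queried class runs its solver and sends the reply, using $m+T$ bits. In the end both know $\hat F$. If $\hat F=0$, they answer "disjoint". Otherwise they put $e=\hat F/\|\hat F\|$ and form the lists

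$$
A'=\{j\in A:\langle e,g_j\rangle\ge R\sqrt{\gamma/12}\},\qquad
B'=\{j\in B:\langle e,h_j\rangle\ge R\sqrt{\gamma/12}\}.
$$

Each sends up to $24/\gamma$ entries of the list. They answer "intersecting" exactly when some transmitted index lies in both $A$ and $B$. This protocol never errs on disjoint sets.

Suppose that $A\cap B=\{j^*\}$ and that $\mathcal S$ occurs. Then $\langle\hat F,F\rangle\ge\|F\|^2/2$ and $\|\hat F\|\le3\|F\|/2$, so

$$
\langle e,g^*\rangle+\langle e,h^*\rangle\ge\|F\|/3\ge2R\sqrt{\gamma/12}.
$$

Thus $j^*\in A'\cup B'$. Moreover, with $\ell=|A'|$, the event $\mathcal E$ gives

$$
\frac{\ell^2R^2\gamma}{12}\le\Big\|\sum_{j\in A'}g_j\Big\|^2\le\ell R^2+\ell^2\eta R^2 .
$$

Hence $\ell\le24/\gamma$, and likewise for $B'$. Both lists are sent in full, and $j^*$ is found. By Step 3, the error probability is at most $1/3$.

Since $24/\gamma\le120\sqrt n$ and an index takes $O(L)$ bits, the protocol exchanges $O(T^3+TL)$ bits. But $T\le e^{L/C_0}$ and $k=\lfloor e^{L/4}\rfloor$. For large $C_0$, this contradicts Lemma 6. ∎

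**Proof of Theorem 2.** Let $r_1=\min\{1,r_T,r_c\}$ and $\theta=\min\{1/5,C_0^{-1/p}\}$. By Lemma 5, it suffices to prove a lower bound of $\kappa\phi(r_1)$ when $\theta r_1\ge r_*$. Set $2R=\theta r_1$ and $L=d(2R)^{-p}$. Since $r_1\le r_T$, we have $L\ge C_0\log T$. The parameter of Lemma 7 is

$$
\gamma=\frac15\Big(\frac{r_*}{\theta r_1}\Big)^{1+p/2}.
$$

It satisfies $\gamma\le1/5$ and $\gamma\ge(r_*/r_c)^{1+p/2}=(1-2c)_+$. The instance given by Lemma 7 is therefore admissible. Its risk exceeds

$$
\gamma R^2/8=\phi(\theta r_1)/160\ge\theta\,\phi(r_1)/160.\qquad∎
$$

### A.3. Proof of Theorem 3

In this subsection, constants may also depend on $c$. When $\mathcal G$ is known, the communication argument no longer applies. We show instead that decoys can win every least-squares fit that the method requests.

**Lemma 8.** *For each $c>1/\sqrt2$, there are $\eta\in(0,1/10]$ and $C_2$ with the following property. Let $T\ge n\ge2$, let $s\ge C_2\log T$ be an integer, and let $0<R\le1/2$. Define $\sigma>0$ by $\sigma^2=R\sqrt{s/(8n)}$, and suppose that $\sigma\le\eta R$.*

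*Let $\rho$ be uniform on $s$ blocks of $m$ points each, with $m$ sufficiently large. Let $\mathcal G$ consist of the functions that are constant on blocks and bounded by $R$. For every $T$-call projection method, there is a class $\mathcal H$ of at most $e^{C_2s}$ functions bounded by $2R$, with $c(\mathcal G,\mathcal H)\le c$, and a target $F\in\mathcal G+\mathcal H$ on which the risk is at least $\sigma^2/8$.*

*Proof.* Choose $\eta$ so that

$$
\frac{(1+\eta)^2}{(1+\eta)^2+(1-3\eta)^2}<c^2 .
\tag{A.3}
$$

Put $R'=(1-3\eta)R$ and $k=\lceil150\eta^{-4}\rceil$. All $o(1)$ terms refer to $m\to\infty$, with the other parameters fixed, and are uniform over methods.

*Step 1: a random instance.* Let $u$ take independent uniform values $\pm R$ on the blocks. Independently, let $F$ take independent uniform values $\pm\sigma$ at the points. Put $g^*=-u$ and $h^*=u+F$.

Let $V$ be the set of averages $v$ of $k$ possible values of $u$ that satisfy $\|v\|\le\eta^2R/5$. Then $|V|\le(k+1)^s$. For an average of $k$ independent copies of $u$, each block value $v_l$ satisfies $\mathbb E\exp(kv_l^2/(4R^2))\le\sqrt2$. By Markov's inequality, this average lies outside $V$ with probability at most $(\sqrt2e^{-3/2})^s\le e^{-s}$.

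Let $U$ be uniform on $\{\pm R'\}^X$. Let $\nu$ be the law of $v+w$, where $v$ is uniform on $V$ and $w\sim U$ is independent of $v$. Put

$$
\varepsilon_0=(k+1)^{-s}e^{-3s}/1440,\qquad M=\lceil C_3n\varepsilon_0^{-2}\rceil,
$$

where $C_3$ is a large absolute constant. Let $\mathcal H_0$ consist of $M$ independent draws from $\nu$, and let $\mathcal H=\mathcal H_0\cup\{h^*\}$. For large $C_2$, we have $|\mathcal H|\le e^{C_2s}$. Break ties by a fixed ordering of the finitely many possible functions, and by any fixed rule for $\mathcal G$.

As $m\to\infty$, the function $F$ and the $M$ draws of $w$ become orthogonal, in probability, to one another and to the block-constant functions. A difference of two members of $\mathcal H$ then has a block-constant part of norm at most $(1+\eta)R+o(1)$, and an orthogonal part of norm at least $R'-o(1)$. By (A.3), $c(\mathcal G,\mathcal H)\le c$ with probability $1-o(1)$.

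*Step 2: typical data.* Let $\pi_D$ be the product law on $\{\pm R'\}^X$ with means $\mathbb E[F(x)\mid D]$. For distinct inputs, these means are $\sigma\tanh(\sigma y_i)$ at $x_i$ and zero elsewhere. Given such inputs,

$$
\mathbb E\big[1+\chi^2(\pi_D\,\|\,U)\big]\le\big(1+\sigma^4(1+\sigma^2)/R'^2\big)^n\le e^{8n\sigma^4/R^2}=e^s .
$$

Let $n_l$ be the number of inputs in block $l$. The condition $\sigma\le\eta R$ implies $s\le n$, so $\mathbb E\sum_l(n_l/n)^2\le2/s$. Call $D$ *typical* if the inputs are distinct, $1+\chi^2(\pi_D\|U)\le10e^s$ and $\sum_l(n_l/n)^2\le20/s$. This has probability at least $0.8-o(1)$. For typical $D$ and $v\in V$, the Cauchy–Schwarz inequality gives

$$
\|v\|_n^2\le\sqrt{20/s}\,\Big(\sum_lv_l^4\Big)^{1/2}\le\sqrt{20}\,R\|v\|\le\eta^2R^2 .
\tag{A.4}
$$

*Step 3: a ball that may contain $h^*$ has many decoys inside.* Fix typical $D$ and a ball $B=\{f:\|f-q\|_n\le t\}$, and let $B^\circ=\{f:\|f-q\|_n<t\}$. We claim that

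$$
\mathbb P(h^*\in B\mid D)\ge e^{-s/(2k)}\quad\Longrightarrow\quad\nu(B^\circ)\ge\varepsilon_0 .
\tag{A.5}
$$

Draw $k$ independent copies $h^i=u^i+F^i$ from the conditional law given $D$. Let $v$ and $\bar F$ be the averages of the $u^i$ and of the $F^i$. With probability at least $e^{-s/2}-e^{-s}\ge e^{-s}$, all $h^i$ lie in $B$ and $v\in V$.

Given these copies, draw $w\in\{\pm R'\}^X$ with independent coordinates and mean $\bar F$. Since $|\bar F|\le R'/2$, each coordinate has kurtosis at most $3$. Thus $Y=\langle q,w-\bar F\rangle_n$ has mean zero and $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/3$. As $\mathbb EY_+=\mathbb E|Y|/2$, the Cauchy–Schwarz inequality gives $\mathbb P(Y\ge0)\ge1/12$.

Suppose that all these events occur. By (A.4), $\|v+w\|_n\le(1-2\eta)R<\|h^i\|_n$ for each $i$. Also $\langle q,v+w\rangle_n\ge k^{-1}\sum_i\langle q,h^i\rangle_n$. Hence

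$$
\|v+w-q\|_n^2<\frac1k\sum_i\|h^i-q\|_n^2\le t^2 .
$$

Given only $D$, the function $w$ has law $\pi_D$ and is independent of $v$. So for some fixed $v\in V$, the set $W=\{w:v+w\in B^\circ\}$ has $\pi_D(W)\ge e^{-s}/12$. Since $\pi_D(W)^2\le10e^sU(W)$, we get $\nu(B^\circ)\ge U(W)/|V|\ge\varepsilon_0$. This proves (A.5).

*Step 4: the solver is unlikely to return $h^*$.* Open balls in $\mathbb R^n$ have VC dimension $n+1$. The $\varepsilon$-net theorem [20] implies that, with probability at least $0.99$, a sample of size $C_3n\varepsilon_0^{-2}$ meets every open ball of measure at least $\varepsilon_0$. This applies to $\mathcal H_0$, which is independent of $(D,h^*)$.

Condition on typical $D$, on such a sample $\mathcal H_0$, and on the driver's randomness. Run the method with $\mathcal H_0$ in place of $\mathcal H$. Its queries and its output $\hat F_0$ are now fixed. For each query $q$, take the ball around $q$ whose radius is the distance to $\mathcal H_0$. Its interior misses $\mathcal H_0$, so by (A.5) the ball contains $h^*$ with probability less than $e^{-s/(2k)}$. If $h^*$ lies in none of these balls, the actual run is identical. This fails with probability at most $Te^{-s/(2k)}\le0.01$, for large $C_2$.

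Under the same conditioning, the signs of $F$ at the unobserved points are independent and uniform. Hence $\|\hat F_0-F\|^2\ge\sigma^2/4$ with probability $1-o(1)$. Altogether, with probability at least $0.78-o(1)\ge1/2$, we have both $c(\mathcal G,\mathcal H)\le c$ and $\|\hat F-F\|^2\ge\sigma^2/4$. Some instance with $c(\mathcal G,\mathcal H)\le c$ therefore has risk at least $\sigma^2/8$. ∎

**Proof of Theorem 3.** (1) Use the notation of Lemma 3. For a fit in the convex class, the optimality condition gives $\|u\|_n^2\le\langle\xi-v,u\rangle_n$. Thus (A.2) holds for that fit with $c$ in place of $2c$. For any $\eta\in(0,1/2)$,

$$
5Z\psi(s)\le\eta(\|u\|^2+\|v\|^2)+C_\eta Z^2r_*^2 .
$$

Let $\theta=c$ for a fit in $\mathcal G$ and $\theta=2c$ for a fit in $\mathcal H$. Since $2\theta\|u\|\|v\|\le\|u\|^2+\theta^2\|v\|^2$, we obtain

$$
(1-2\eta)\|u\|^2\le(\theta^2+2\eta)\|v\|^2+2C_\eta Z^2r_*^2 .
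$$

Up to an additive term $CZ^2r_*^2$, a sweep multiplies the squared error by at most $(c^2+2\eta)(4c^2+2\eta)/(1-2\eta)^2$. This is below $1$ for small $\eta$, because $4c^4<1$. After $O(\log n)$ sweeps the risk is $O(r_*^2)$. Lemma 5 shows that this is optimal.

(2) The upper bound is Theorem 1(1). For the lower bound, let $R=\theta\min\{1,r_T\}$ and $s=\lfloor\kappa dR^{-p}\rfloor$, with small constants $\kappa$ and $\theta\le1/2$.

The class $\mathcal G$ of Lemma 8 is covered by one ball when $\varepsilon\ge R$. When $\varepsilon<R$, its entropy is at most $s\log(2R/\varepsilon)\le(s/p)(2R/\varepsilon)^p$. The class $\mathcal H$ satisfies the entropy bound if $C_2s\le d(4R)^{-p}$. So both classes satisfy Assumption 1 when $\kappa$ is small.

Since $dR^{-p}\ge\theta^{-p}\log T$, we can then choose $\theta$ so that $s\ge C_2\log T$. Now $\sigma^2$ is of order $\phi(R)$. If $\sigma\le\eta R$, Lemmas 5 and 8 give a lower bound of order $\max\{r_*^2,\phi(R)\}$, which is of order $\phi(r)$. Otherwise (A.1) gives $R\le Cr_*$, and Lemma 5 alone suffices. ∎
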